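\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ch}{\widehat{\mathbb{C}}_n}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Yb}{\overline{Y}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}
\title{Optimal Accuracy of the Normal Approximation for the Conditional
Tail Expectation of heavy-tailed losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several estimators of the conditional tail expectation ($CTE$) are known to be
asymptotically normal when the loss has infinite variance. We determine how
accurate such a normal approximation can be. For a prescribed standard error,
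we construct an estimator and bound its total variation distance from the
normal law centred at the true $CTE$. We prove that no studentized estimator
does better, apart from logarithmic factors, and apart from a constant in the
main regime. The bound has no term of order $k^{-1/2}$, where $k$ is the
effective number of extremes. It can be much smaller than $n^{-1/2}$ while the
estimator still converges faster than the empirical one. Under the assumptions
of Laidi, Rassoul and Ould Rouis, we obtain their normal limit with an explicit
rate and for a wider range of $k$.
\end{abstract}

\section{Introduction and Motivation}\label{sect-1}

The Value-at-Risk tells an insurer where the large losses begin, but not how
large they are. The conditional tail expectation averages the losses beyond that
point and is coherent in the sense of Artzner et al.\ \cite{artzner}. Let $X$ be
a loss with continuous distribution function $F$, tail $\Fb=1-F$ and quantile
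function $\Q$. For a fixed $t\in(0,1)$, its $CTE$ is
\[
\CC(t)=\E\big(X\mid X>\Q(t)\big)=\frac1{1-t}\int_t^1\Q(w)\,dw .
\]
We observe independent copies $X_1,\dots,X_n$ of $X$. The empirical estimator
has a normal limit under a second moment assumption \cite{brazauskas}. We
consider tails that are regularly varying with index $-\alpha$,
$\alpha\in(1,2)$, for which its limit is stable instead.

Necir, Rassoul and Zitikis \cite{necir} restored normality by fitting a Pareto
tail to the $k$ largest losses, as Peng \cite{peng} had done for the mean. Deme,
Girard and Guillou \cite{deme} reduced the bias under a second-order condition.
Other bias corrections are due to Hill \cite{hill} and to Troop, Godin and Yu
\cite{troop}. Following the work of Brahimi et al.\ \cite{brahimi} on the mean,
Laidi, Rassoul and Ould Rouis \cite{laidi} fitted Hall's model
\begin{equation}\label{hall}
\Fb(x)=c_1x^{-\alpha}+c_2x^{-\beta}+o(x^{-\beta}),\qquad c_2\ne0,\quad\beta>\alpha .
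\end{equation}
With $\U(x)=\Q(1-1/x)$, their third-order condition requires that
\begin{equation}\label{third}
\frac1{A_2(x)}\left\{\frac{\log(\U(xy)/\U(x))-\alpha^{-1}\log y}{A_1(x)}
-\frac{y^{1-\beta/\alpha}-1}{1-\beta/\alpha}\right\}
\end{equation}
converge as $x\to\infty$ for each $y>0$. Here $A_1$ is a constant multiple of
$x^{1-\beta/\alpha}$, and $|A_2|$ is regularly varying. We read its nonzero
index as negative, since $A_2\to0$. For intermediate sequences $k$ such that, at
the argument $n/k$,
\begin{equation}\label{kcond}
(i)\ \sqrt k\,|A_1|\to\infty,\qquad (ii)\ \sqrt k\,A_1^2\to0,\qquad
(iii)\ \sqrt k\,A_1A_2\to0,
\end{equation}
their main theorem states that their estimator $\overline\CC_n(t)$ satisfies
\begin{equation}\label{old}
\frac{\overline\CC_n(t)-\CC(t)}{\sqrt k\,x_k/n}\to_d\mathcal N(0,\sigma^2),
\qquad x_k=(nc_1/k)^{1/\alpha},
\end{equation}
where $\sigma$ depends on $\alpha,\beta,t$. They leave confidence intervals and
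their coverage probability for later work.

To our knowledge, none of these limit theorems comes with a rate. For simpler
statistics, namely the Hill estimator \cite{cheng,haeusler} and slightly trimmed
means \cite{gribkova}, the normal approximation has an error term of order
$k^{-1/2}$. Lowering $k$ reduces the bias but increases this term. For the tail
index, the recent work \cite{zhou} gives intervals whose asymptotic coverage is
uniform over a second-order class.

We ask how close to normal an estimator of $\CC(t)$ can be when its standard
error is $s$. We answer this with matching upper and lower bounds, for tails
with any finite number of power terms. The term $k^{-1/2}$ turns out to be
avoidable, and condition $(i)$ is not needed.

The estimator depends only on $t$, $s$ and an integer $K\ge2$. Put
\[
\ell=\log n,\qquad m=\lceil \ell^4\rceil,\qquad b=\lfloor n/(4m)\rfloor ,
\]
and cut the first $4mb$ observations into $4m$ blocks of size $b$. We write
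$\phi$ and $\Phi$ for the standard normal density and distribution function.

\medskip\noindent\textbf{Step 1: extrapolation of the tail.}
Let $\widehat F$ be the empirical distribution function of the first $m$ blocks.
Set
\[
v=n^{1/(3K)},\qquad \widehat p_i=1-\widehat F(2^iv),\qquad
\bar z=\tfrac14+\widehat p_1/(2\widehat p_0).
\]
Among the monic polynomials $P(z)=\sum_{h=0}^Ka_hz^h$ with all roots in
$[0,\bar z]$, take the lexicographically first minimizer of
\begin{equation}\label{crit}
\max_{0\le i<K}\Big|\sum_{h=0}^Ka_h\widehat p_{i+h}\Big| .
\end{equation}
Define weights $\omega_i$, which sum to one, by
\begin{equation}\label{omega}
\left(\frac{P(z)}{P(1/2)}\right)^{6K}=\sum_{i=0}^{6K^2}\omega_i(2z)^i,
\qquad\text{and put}\quad \Omega=\sum_i2^i|\omega_i| .
\end{equation}
Let $u$ be the largest power of $2$ in $[1,ns/\ell^3]$ for which
\begin{equation}\label{udef}
\Omega^2\int\min(x_+,u)^2\,d\widehat F(x)\le10^{-4}(1-t)^2ns^2,
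\end{equation}
and set
\[
\psi(x)=\sum_i\omega_i\min\{\max(x,-n),\,2^iu\}.
\]

\noindent\textbf{Step 2: block estimators.}
For $h=0,\dots,K$, let $n_h=\lfloor bt+h\sqrt b\rfloor$ and let $B_h$ have the
$\mathrm{Beta}(n_h,b-n_h)$ law. Let the numbers $\gamma_h$ solve
\begin{equation}\label{gamma}
\sum_{h=0}^K\gamma_h=1,\qquad \sum_{h=0}^K\gamma_h\E(B_h-t)^j=0\quad(1\le j\le K).
\end{equation}
From a block with order statistics $X_{1:b}\le\dots\le X_{b:b}$, compute
\begin{equation}\label{Y}
Y=\frac1{(1-t)b}\sum_{h=0}^K\gamma_h\sum_{j>n_h}\psi(X_{j:b}).
\end{equation}
Let $\Yb$ be the average of these values over the second group of $m$ blocks.
Let $Y_1,\dots,Y_{2m}$ be the values on the remaining blocks, and let $y_j$ be
$(Y_j-\Yb)/(ms)$ clipped to $[-1/\ell,1/\ell]$.

\medskip\noindent\textbf{Step 3: Gaussian correction.}
For a finite real sequence $y=(y_j)$, define the function
\begin{equation}\label{kernel}
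f_y(z)=\prod_j\Big(1-y_j\frac d{dz}\Big)\phi(z)
=\frac1{2\pi}\int e^{-\ii\xi z-\xi^2/2}\prod_j(1+\ii\xi y_j)\,d\xi ,
\end{equation}
whose integral is one. Draw an independent Poisson variable $N$ with mean $m$.
If $N\le2m$ and $\sum_{j\le N}y_j^2\le1/4$, draw $Z$ from the density
proportional to the positive part of $f_{(y_1,\dots,y_N)}$. Otherwise put $Z=0$.
The estimator is
\begin{equation}\label{new}
\Ch(t)=\Yb+sZ .
\end{equation}
If some step is undefined, we put $\Ch(t)=0$. The auxiliary draws can be
dispensed with, as in Corollary~\ref{cor} below.

\medskip
Several ingredients are borrowed. Step 1 combines Prony's method with Richardson
extrapolation, and Steps 1 and 2 are forms of the generalized jackknife, used for
extremes in \cite{gomes}. The product in \eqref{kernel} is the Poisson estimator
of an exponential, as in \cite{beskos}. Sampling from the positive part of a
signed kernel is used in \cite{lou} to pass between parametric models. The
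classical way of improving a normal approximation is to invert an Edgeworth
expansion \cite{hall83}; Step 3 needs neither an expansion nor Cram\'er's
condition. Our lower bound uses a tail perturbation in the manner of Hall and
Welsh \cite{hallwelsh} and mixtures with matching moments as in \cite{lepski}.
It is similar in spirit to the bias--variance bounds of Low \cite{low}.

Section~\ref{sect-2} states the results, Section~\ref{sect-3} works out examples,
and Section~\ref{sect-4} concludes. The proofs are in Section~\ref{sect-5}.

\section{Main results and their practical implementation}\label{sect-2}

Let $p\ge1$ be an integer, $\nu\ge0$ and $L>1/\min(t,1-t)$. We use two
conditions on the continuous function $F$.

\begin{description}
\item[(H1)] For $x\ge1$,
\begin{equation}\label{model}
\Fb(x)=\sum_{j=1}^pc_jx^{-\alpha_j}+R(x)
\end{equation}
with $|R(x)|\le Lx^{-\kappa}$. Here $1/L\le|c_j|\le L$ and
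$\alpha=\alpha_1\le2-1/L$, and consecutive terms of
$1<\alpha_1<\dots<\alpha_p<\kappa$ differ by at least $1/L$.
\item[(H2)] There is a polynomial $\Pi$ of degree at most $\nu$ such that
$|\Q(w)|\le L$ and $|\Q(w)-\Pi(w)|\le L|w-t|^\nu$ whenever $|w-t|\le1/L$.
\end{description}

Condition (H1) only bounds the remainder and asks for no limit such as
\eqref{third}. With $\nu=0$, condition (H2) holds for every $F$ once $L$ is
large.

\begin{theorem}\label{th-1}
Assume (H1) and (H2), and let $K\ge\max(p,\kappa,\nu+1)$. There are $C$ and
$n_*$, depending only on $t,K,L$, such that for $n\ge n_*$ and
$\ell^2/\sqrt n\le s\le1$,
\begin{multline}\label{upper}
\sup_{E\ \mathrm{Borel}}\left|\PP\Big(\frac{\Ch(t)-\CC(t)}s\in E\Big)-\int_E\phi\right|\\
\le\frac Cs\left\{(ns^2)^{-\frac{\kappa-1}{2-\alpha}}
+\Big(\frac{ns}{\ell^3}\Big)^{1-\kappa}
+\Big(\frac n{\ell^4}\Big)^{-\frac{\nu+1}2}\right\}.
\end{multline}
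\end{theorem}

In particular, \eqref{upper} bounds the coverage error of the intervals
$\Ch(t)\pm zs$, and of the one-sided ones, at all confidence levels. None of the
three terms can be removed. This remains so if the coefficients and exponents
are known, the standard error is random, and only distribution functions are
compared.

\begin{theorem}\label{th-2}
Fix $t,p,\kappa,\nu$ and the numbers $c_j,\alpha_j$, with $c_1>0$. For a
sufficiently large $L$, let $\mathcal F$ be the class of all $F$ satisfying (H1)
and (H2) with these values. There is $c>0$ such that the following holds for all
large $n$ and all $s\in[\ell^2/\sqrt n,1]$. If $T$ and $S>0$ are any statistics,
possibly randomized, with $\PP_F(S\le s)\ge1/2$ for all $F\in\mathcal F$, then
\begin{multline}\label{lower}
\sup_{F\in\mathcal F}\sup_x\left|\PP_F\Big(\frac{T-\CC(t)}S\le x\Big)-\Phi(x)\right|\\
\ge c\min\left[1,\ \frac1s\left\{(ns^2)^{-\frac{\kappa-1}{2-\alpha}}
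+(ns)^{1-\kappa}+\frac{n^{-\frac{\nu+1}2}}{\ell^{\nu+2}}\right\}\right].
\end{multline}
\end{theorem}

Thus, for $s=n^{-a}$ with $0\le a<1/2$, the best possible error over $\mathcal F$
is $n^{-\max(e,0)+o(1)}$, where
\begin{equation}\label{exponent}
e=\min\left\{\frac{(\kappa-1)(1-2a)}{2-\alpha},\ (\kappa-1)(1-a),\
\frac{\nu+1}2\right\}-a .
\end{equation}
When the first entry is strictly the smallest, the two theorems agree up to a
constant factor. The first two entries cross at $a=1-1/\alpha$, which is the
rate of the empirical $CTE$.

For the comparison with \eqref{old}, we describe a version that is indexed by
$k$ and uses no auxiliary randomness. Fix any $\sigma>0$. Reserve
$\lfloor n/4\rfloor$ observations, let $\widehat x_k$ be the
$\lceil k/4\rceil$-th largest of them, and put
$S_n=\sigma\sqrt k\,\widehat x_k/n$. Compute \eqref{new} with $s=S_n$ from
$\lfloor n/2\rfloor$ other observations. Obtain $N$ and $Z$ by inverting their
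distribution functions at two numbers $(J-1/2)/G$. Here $G=\lfloor n/8\rfloor!$,
and $J\in\{1,\dots,G\}$ labels the rank vector of one of two further groups of
$\lfloor n/8\rfloor$ observations. Call the result $\Ch^{(k)}(t)$.

\begin{corollary}\label{cor}
Assume (H2) and \eqref{model}, with $c_j\neq0$, $\alpha=\alpha_1\in(1,2)$ and
$\alpha_1<\dots<\alpha_p$. Suppose that $R=O(r)$, where $r$ is regularly varying
with index $-\kappa_0<-\alpha_p$. Let $K>\max(p,\kappa_0,\nu+1)$ and
$\ell^6\le k\le n^{1-\varepsilon}$ for some $\varepsilon>0$. Then
$\widehat x_k/x_k\to1$ in probability, and
\begin{multline}\label{kbound}
\sup_x\left|\PP\Big(\frac{\Ch^{(k)}(t)-\CC(t)}{S_n}\le x\Big)-\Phi(x)\right|\\
=O\big(\sqrt k\,x_k^\alpha r(x_k)\big)
+O\big((k/n)^{1/\alpha-1/2}n^{-\nu/2}\ell^{2\nu+2}\big).
\end{multline}
\begin{enumerate}
\item[(a)] If $R/r$ has a finite limit, the first $O$ may be replaced by $o$.
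\item[(b)] Under \eqref{hall} and \eqref{third}, the tail assumption holds with
$p=2$, and the first term is $O\big(\sqrt k\,(A_1^2+|A_1A_2|)(n/k)\big)$.
\end{enumerate}
\end{corollary}

The second term of \eqref{kbound} tends to zero even for $\nu=0$. By (b), the new
estimator therefore satisfies \eqref{old} under $(ii)$ and $(iii)$, with $(i)$
weakened to $k\ge\ell^6$. If $(i)$ does hold, no tuning beyond $k$ is needed for
this conclusion. Indeed, $K=\lceil2\log n/\log(n/k)\rceil$ eventually exceeds
$2\beta-\alpha\ge\kappa_0$ by $(i)$, and it is bounded by $(ii)$.

Part (a) with $p=1$ applies under the second-order condition with a negative
parameter and auxiliary function $A$. It gives the centred normal limit when
$\sqrt kA(n/k)=O(1)$ and $k\ge\ell^6$, which is the regime of bias reduction
in \cite{deme}.

\section{Comparison study}\label{sect-3}

The comparisons below follow from the theorems; no simulation is involved.

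\begin{description}
\item[Hall's model.] Take $p=2$, $\alpha=3/2$, $\beta=3$, $\kappa=9/2$ and
$\nu=4$. These tail exponents are those of the first Fr\'echet example in
\cite{laidi}. For $k=n^\chi$, conditions \eqref{kcond} then mean
$2/3<\chi<4/5$. For every $0<\chi<4/5$, the standard error has order
$n^{-1/3-\chi/6}$, while the empirical $CTE$ has error of order $n^{-1/3}$. The
optimal error of the normal approximation has exact order $n^{-2+5\chi/2}$.
Table~\ref{table1} compares it with $k^{-1/2}$, the order of the Berry--Esseen
bound for a mean of losses capped at $x_k$.

\item[Fr\'echet and Burr models.] For $F(x)=\exp(-x^{-\alpha})$, condition (H1)
holds for every $p$ with $\kappa=(p+1)\alpha$. For
$\Fb(x)=(1+x^\tau)^{-\alpha/\tau}$, it holds for every $p$ with
$\kappa=\alpha+p\tau$. In both models (H2) holds for every $\nu$. Hence, given
$a\in[0,1/2)$ and $M>0$, a large enough $K$ yields an estimator whose law is
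within $O(n^{-M})$ of $\mathcal N(\CC(t),n^{-2a})$ in total variation.
\end{description}

\begin{table}[ht]
\centering
\caption{Orders of magnitude for $\alpha=3/2$, $\kappa=9/2$, $\nu=4$.}
\label{table1}\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|}\hline
$k$ & \eqref{kcond} holds & standard error & $k^{-1/2}$ & optimal error\\ \hline\hline
$n^{3/4}$ & yes & $n^{-11/24}$ & $n^{-3/8}$ & $n^{-1/8}$\\ \hline
$n^{3/5}$ & no & $n^{-13/30}$ & $n^{-3/10}$ & $n^{-1/2}$\\ \hline
$n^{2/5}$ & no & $n^{-2/5}$ & $n^{-1/5}$ & $n^{-1}$\\ \hline
$n^{1/5}$ & no & $n^{-11/30}$ & $n^{-1/10}$ & $n^{-3/2}$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sect-4}

At a given standard error, the accuracy of Gaussian inference for the $CTE$ is
limited by the remainder of the tail expansion and by the roughness of $\Q$ at
$t$. The skewness of the largest losses imposes no further limit at the
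polynomial scale, and \eqref{exponent} gives the exact exponent.

These results concern a new estimator and give no rate for the estimator of
\cite{laidi}. The construction splits the sample, and its constants were chosen
for the proofs rather than for moderate $n$. We have not determined the exact
logarithmic factors in the last two terms of \eqref{upper}.

\section{Proofs}\label{sect-5}

We write $\TV$ for the total variation distance. We use two standard bounds for
a sample of size $M$. By the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality
\cite{massart}, the empirical distribution function is at uniform distance more
than $x$ from the true one with probability at most $2e^{-2Mx^2}$. By
Bernstein's inequality, the sample mean of a bounded function $g$ differs from
$\E g$ by more than $x$ with probability at most
$2\exp\{-Mx^2/(2\E g^2+2\|g\|_\infty x)\}$.

\subsection{The Gaussian correction}

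We first show that the kernel \eqref{kernel} is almost a probability density.

\begin{lemma}\label{lem-1}
If $\max_j|y_j|\le\delta$ and $\sum_jy_j^2\le1/4$, the negative part of $f_y$
has integral at most $\varepsilon_\delta=6\delta\,e^{-1/(72\delta^2)}$.
\end{lemma}

\begin{proof}
Consider first any sequence $y'$ with $V=\sum_jy_j'^2\le9/16$. Since
$\prod_j|1+\ii\xi y_j'|\le e^{V\xi^2/2}$, formula \eqref{kernel} gives
$|f_{y'}|\le1$. For real $x$ we have $|(1+\ii x)e^{-\ii x}-1|\le x^2/2$, so
\[
\Big|\prod_j(1+\ii\xi y'_j)e^{-\ii\xi y_j'}-1\Big|\le e^{V\xi^2/2}-1 .
\]
Inserting this in \eqref{kernel} gives
\begin{equation}\label{centre}
f_{y'}\Big(\sum_jy_j'\Big)\ge\frac{2-(1-V)^{-1/2}}{\sqrt{2\pi}}>0 .
\end{equation}

Let $\lambda_0=1/(3\delta)$. For $|\lambda|\le\lambda_0$ take
$y_j'=y_j/(1+\lambda y_j)$, so that $V\le9/16$. The identity
$e^{\lambda z}(g-y_jg')=(1+\lambda y_j-y_j\frac d{dz})(e^{\lambda z}g)$ shows that
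\begin{equation}\label{tilt}
e^{\lambda z}f_y(z)=e^{\lambda^2/2}\prod_j(1+\lambda y_j)\;f_{y'}(z-\lambda).
\end{equation}
Put $\Sigma=\sum_jy_j$. By \eqref{centre} and \eqref{tilt}, $f_y$ is positive at
\[
\lambda+\sum_jy_j'=\Sigma+\lambda\Big(1-\sum_j\frac{y_j^2}{1+\lambda y_j}\Big).
\]
The last bracket is at least $5/8$. Letting $\lambda$ run over
$[-\lambda_0,\lambda_0]$, we see by continuity that $f_y(z)>0$ whenever
$|z-\Sigma|\le5\lambda_0/8$. On the other hand, \eqref{tilt} with
$\lambda=\pm\lambda_0$, together with $1+x\le e^x$, gives
$|f_y(z)|\le e^{\lambda_0^2/2-\lambda_0|z-\Sigma|}$. The integral of this bound
over $|z-\Sigma|>5\lambda_0/8$ is
$2\lambda_0^{-1}e^{-\lambda_0^2/8}=\varepsilon_\delta$.
\end{proof}

\begin{lemma}\label{lem-2}
Let $y_1,y_2,\dots$ be i.i.d., with $|y_1|\le\delta\le1$ and $m\E y_1^2\le1/8$.
Let $Z$ be drawn as in Step 3, and put $\mu=m\E y_1$. Then, with absolute
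constants $C,c>0$,
\[
\TV\big(\mathcal L(Z),\mathcal N(\mu,1)\big)\le C\big(e^{-c/\delta^2}+e^{-cm}\big).
\]
\end{lemma}

\begin{proof}
Write $f=f_{(y_1,\dots,y_N)}$ and
$\mathcal G=\{N\le2m,\ \sum_{j\le N}y_j^2\le1/4\}$. Since $N$ is Poisson,
\[
\E\prod_{j\le N}(1+\ii\xi y_j)=e^{\ii\xi\mu},\qquad
\E\prod_{j\le N}|1+\ii\xi y_j|^2=e^{m\xi^2\E y_1^2}\le e^{\xi^2/8}.
\]
Fubini's theorem and the Cauchy--Schwarz inequality in \eqref{kernel} give, for
every $z$,
\begin{equation}\label{unbiased}
\E f(z)=\phi(z-\mu),\qquad
\E\big[|f(z)|\mathbf 1_{\mathcal G^c}\big]\le\PP(\mathcal G^c)^{1/2}.
\end{equation}
Let $g(z)=\E[f(z)_+\mathbf 1_{\mathcal G}]$. By Lemma~\ref{lem-1}, the law of
$Z$ dominates the measure with density $g/(1+\varepsilon_\delta)$. Hence the
distance in question is at most
$\varepsilon_\delta+\int(\phi(z-\mu)-g(z))_+\,dz$. By \eqref{unbiased}, the
integrand is at most
\[
\min\{\phi(z-\mu),\PP(\mathcal G^c)^{1/2}\}
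\le\phi(z-\mu)^{1/2}\,\PP(\mathcal G^c)^{1/4}.
\]
The distance is therefore at most $\varepsilon_\delta+3\PP(\mathcal G^c)^{1/4}$.

It remains to bound $\PP(\mathcal G^c)$. We have $\PP(N>2m)\le e^{-m/3}$. Also,
since $e^x-1\le(e-1)x$ on $[0,1]$,
\[
\PP\Big(\sum_{j\le N}y_j^2>\tfrac14\Big)
\le\exp\Big\{-\frac1{4\delta^2}+m\E\big(e^{y_1^2/\delta^2}-1\big)\Big\}
\le e^{-(3-e)/(8\delta^2)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th-1}}

In this subsection $n$ is large, and all constants depend only on $t,K,L$. We
call an event \emph{overwhelming} if its probability is at least
$1-Ce^{-c\ell^2}$. Put
\[
u_*=\min\{(ns^2)^{1/(2-\alpha)},\,ns/\ell^3\},\qquad
\mu_2(x)=\E\min(X_+,x)^2,
\]
and define the bias of the tail extrapolation by
\[
\Delta=\sum_i\omega_i\int_{2^iu}^\infty\Fb(x)\,dx .
\]
Since $ns^2\ge\ell^4$, we have $u_*\to\infty$ uniformly.

\begin{lemma}\label{lem-3}
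There is an overwhelming event $\mathcal E$, determined by the first $m$ blocks,
on which $1\le\Omega\le C$, $cu_*\le u\le Cu_*$,
\begin{equation}\label{varbound}
\Omega^2\mu_2(u)\le3\cdot10^{-4}(1-t)^2ns^2,
\end{equation}
and
\begin{equation}\label{bias}
\Delta=\sum_i\omega_i\int_{2^iu}^\infty R(x)\,dx+O(u^{1+\alpha_p-2\kappa})
=O(u_*^{1-\kappa}).
\end{equation}
\end{lemma}

\begin{proof}
Let $\widehat\mu_2$ be the analogue of $\mu_2$ for $\widehat F$. Let $\mathcal E$
be the event that $\sup|\widehat F-F|\le n^{-1/3}=v^{-K}$ and that
\begin{equation}\label{mu2}
|\widehat\mu_2(x)-\mu_2(x)|\le\tfrac12\mu_2(x)+ns^2/\ell
\end{equation}
for every power $x$ of $2$ in $[1,ns/\ell^3]$. The variable $\min(X_+,x)^2$ is at
most $x^2$ and has second moment at most $x^2\mu_2(x)$. By Bernstein's
inequality, \eqref{mu2} fails for a given $x$ with probability at most
$2\exp\{-cn^2s^2/(\ell x^2)\}\le2e^{-c\ell^5}$. With the DKW inequality, this
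shows that $\mathcal E$ is overwhelming. We now work on $\mathcal E$.

Put $z_j=2^{-\alpha_j}$. As $\kappa\le K$, condition (H1) gives
\[
\widehat p_i=\sum_{j=1}^pc_jv^{-\alpha_j}z_j^i+O(v^{-\kappa}),\qquad 0\le i<2K .
\]
Hence $\widehat p_1/\widehat p_0=z_1+o(1)$ uniformly, and
$z_1\le\bar z\le1/2-c$. Every polynomial $P$ admitted in Step 1 thus has bounded
coefficients and satisfies $P(1/2)\ge c$. This proves $1\le\Omega\le C$. Every
such polynomial also satisfies
\begin{equation}\label{prony}
\sum_ha_h\widehat p_{i+h}=\sum_{j=1}^pc_jv^{-\alpha_j}P(z_j)z_j^i+O(v^{-\kappa}).
\end{equation}
The choice $z^{K-p}\prod_j(z-z_j)$ shows that the minimum of \eqref{crit} is
$O(v^{-\kappa})$. The Vandermonde matrix $(z_j^i)_{0\le i<p,\,1\le j\le p}$ has a
bounded inverse, because the $z_j$ are separated. By \eqref{prony}, the
minimizer therefore satisfies $|P(z_j)|\le Cv^{\alpha_j-\kappa}$.

By \eqref{omega}, the $j$-th power term of $\Fb$ contributes to $\Delta$ the
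amount
\[
\frac{c_ju^{1-\alpha_j}}{\alpha_j-1}\left(\frac{P(z_j)}{P(1/2)}\right)^{6K}
=O\big(u^{1-\alpha_j}n^{2(\alpha_j-\kappa)}\big)=O(u^{1+\alpha_j-2\kappa}),
\]
where we used $v^{6K}=n^2$ and $u\le n$. This is the first equality in
\eqref{bias}.

Finally, $\mu_2(x)=2\int_0^xy\Fb(y)\,dy$ is at most $Cx^{2-\alpha}$ for $x\ge1$
and at least $cx^{2-\alpha}$ for $x\ge C$. By \eqref{mu2}, every power of $2$
between $1$ and a small multiple of $u_*$ satisfies \eqref{udef}. So $u$ exists
and $u\ge cu_*$. Conversely, \eqref{udef} and \eqref{mu2} imply
\eqref{varbound}, and hence $u\le Cu_*$. The second equality in \eqref{bias}
follows.
\end{proof}

Condition on an outcome of the first $m$ blocks in $\mathcal E$, and put
$\theta=\CC(t)-\Delta/(1-t)$.

\begin{lemma}\label{lem-4}
The statistic \eqref{Y} satisfies $|Y|\le Cn$ and
\begin{equation}\label{moments}
|\E Y-\theta|\le Cb^{-(\nu+1)/2},\qquad \E(Y-\theta)^2\le ms^2/50 .
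\end{equation}
The events $\{|Y-\theta|\le s\ell^3/2\}$ and $\{|\Yb-\theta|\le Cs\ell\}$ are
overwhelming.
\end{lemma}

\begin{proof}
The variable $B_h$ has the law of the $n_h$-th order statistic of $b-1$ uniform
variables. Hence $\sqrt b(B_h-t)$ tends in law to $\mathcal N(h,t(1-t))$, and by
the DKW inequality
\begin{equation}\label{beta}
\PP(\sqrt b\,|B_h-t|>x)\le Ce^{-cx^2}.
\end{equation}
Its $j$-th moment thus converges to a monic polynomial of degree $j$ in $h$.
After multiplication of the $j$-th equation by $b^{j/2}$, the matrix of the
system \eqref{gamma} converges to a matrix with a nonzero Vandermonde
determinant. So the $\gamma_h$ exist and are bounded. As $|\psi|\le Cn$, we get
$|Y|\le Cn$.

Let $I(w)=\int_w^1\psi(\Q(x))\,dx$. An observation at quantile level $w$ has rank
greater than $n_h$ with probability $\PP(B_h\le w)$. Therefore
\[
\E\,\frac1b\sum_{j>n_h}\psi(X_{j:b})
=\int_0^1\psi(\Q(w))\,\PP(B_h\le w)\,dw=\E I(B_h).
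\]
For $x\ge-n$ we have $\psi(x)=x-\sum_i\omega_i(x-2^iu)_+$. Since $u>L$, this
gives $I(t)=(1-t)\theta$, and $\psi(x)=x$ on $[-L,L]$. The polynomial $\Pi$ of
(H2) is bounded by $2L$ on $[t-1/L,t+1/L]$, so its coefficients are bounded.
Consequently, for all $w\in(0,1)$,
\[
\Big|I(w)-I(t)+\int_t^w\Pi\Big|\le L|w-t|^{\nu+1}+Cn\mathbf 1_{\{|w-t|>1/L\}}.
\]
The polynomial $\int_t^w\Pi$ has degree at most $K$ and vanishes at $t$, so it
is cancelled by \eqref{gamma}. The first bound in \eqref{moments} now follows
from \eqref{beta}.

Put $q=\Q(t)$ and $g(x)=(\psi(x)-q)\mathbf 1_{\{x>q\}}$. Since $F(q)=t$, we have
$(1-t)q+\E g(X)=(1-t)\theta$. Consider the overwhelming event that the empirical
distribution function of the block is within $\ell/\sqrt b$ of $F$. On it, the
number of observations not exceeding $q$ differs from each $n_h$ by
$O(\ell\sqrt b)$. The order statistics with ranks between these two numbers lie
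in $[-L,L]$. Hence, with the sum taken over the block,
\begin{equation}\label{linear}
Y-\theta=\frac1{(1-t)b}\sum_{j=1}^b\{g(X_j)-\E g(X)\}+W,
\end{equation}
where $|W|\le C\ell/\sqrt b\le Cs\ell$ on that event, and $|W|\le Cn$ always.

We have $|g(x)|\le\Omega\min(x_+,u)+2L$. By \eqref{varbound},
\[
\|g\|_\infty\le Cns/\ell^3,\qquad \E g(X)^2\le10^{-3}(1-t)^2ns^2 .
\]
Since $n/b\le5m$, equation \eqref{linear} gives
$\E(Y-\theta)^2\le ms^2/100+Cs^2\ell^2\le ms^2/50$. By Bernstein's inequality,
the linear term in \eqref{linear} exceeds $s\ell^3/4$ in absolute value with
probability at most $2e^{-cb\ell^6/n}\le2e^{-c\ell^2}$. Its average over $m$
blocks exceeds $s\ell$ in absolute value with probability at most
$2e^{-cmb\ell^2/n}\le2e^{-c\ell^2}$. This proves the last assertion.
\end{proof}

We now complete the proof of the theorem. Condition also on an outcome of the
second group of blocks with $|\Yb-\theta|\le Cs\ell$. The $y_j$ are then i.i.d.\
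and bounded by $1/\ell$. By Lemma~\ref{lem-4},
\[
m\E y_1^2\le\frac{2\E(Y-\theta)^2+2(\Yb-\theta)^2}{ms^2}\le\frac18 .
\]
Clipping occurs only if $|Y_j-\Yb|>ms/\ell\ge s\ell^3$, which has probability at
most $Ce^{-c\ell^2}$. Since $|Y_j-\Yb|\le Cn$, it follows that
\[
\Yb+sm\E y_1=\E Y+O(ne^{-c\ell^2}).
\]
By Lemma~\ref{lem-2}, the conditional law of $(\Ch(t)-\CC(t))/s$ is within
$Ce^{-c\ell^2}$ of $\mathcal N(\mu',1)$, where
\[
\mu'=\frac{\Yb+sm\E y_1-\CC(t)}s
=O\Big(\frac{|\Delta|+b^{-(\nu+1)/2}}s\Big).
\]
We have $\TV(\mathcal N(\mu',1),\mathcal N(0,1))\le|\mu'|$, and the outcomes
excluded by the conditioning have probability at most $Ce^{-c\ell^2}$. Since
$s\le1$, the left side of \eqref{upper} is therefore at most
\begin{equation}\label{refined}
\frac Cs\Big\{\sup_{\mathcal E}|\Delta|+(n/\ell^4)^{-(\nu+1)/2}\Big\}.
\end{equation}
Together with \eqref{bias}, this proves Theorem~\ref{th-1}.\qed

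\subsection{Proof of Corollary \ref{cor}}

For fixed $y>0$, the number of reserved observations above $yx_k$ is binomial
with mean $(1+o(1))y^{-\alpha}k/4$. By Bernstein's inequality,
$\widehat x_k/x_k\to1$ in probability, and this ratio lies in $[1/2,2]$ except
with probability $Ce^{-ck}$. Condition on such a value of $\widehat x_k$. Then
$s=S_n$ is in the range of Theorem~\ref{th-1}. Moreover
$ns^2\asymp x_k^{2-\alpha}$ and $ns/\ell^3\ge cx_k$, so $u\asymp x_k$ on
$\mathcal E$.

Choose $\kappa$ with $(\kappa_0+\alpha_p)/2<\kappa<\kappa_0$. Then (H1) holds for
some $L$, and $u^{1+\alpha_p-2\kappa}=o(ur(u))$. By Karamata's theorem,
$\int_x^\infty r\sim xr(x)/(\kappa_0-1)$. Hence \eqref{bias} gives
$\Delta=O(x_kr(x_k))$ on $\mathcal E$. Inserting this in \eqref{refined} gives
\eqref{kbound} for the estimator with exact draws of $N$ and $Z$.

By continuity of $F$, the two labels $J$ are uniform on $\{1,\dots,G\}$. They are
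independent of each other and of the other observations. Using them changes the
law of $\min(N,2m+1)$ by $O(m/G)$ in total variation, and the conditional
distribution function of $Z$ by at most $1/G$. Both changes are negligible, so
\eqref{kbound} is proved.

(a) Let $R/r\to\zeta$ and $z_0=2^{-\kappa_0}$. Since $v^{-K}=o(r(v))$, the
remainder in \eqref{prony} can be written as $\zeta r(v)P(z_0)z_0^i+o(r(v))$. As
$p+1\le K$, a polynomial vanishing at $z_0,\dots,z_p$ is admitted, so the minimum
of \eqref{crit} is $o(r(v))$. The Vandermonde argument with these $p+1$ nodes
gives $\zeta P(z_0)=o(1)$ for the minimizer. Thus, uniformly on $\mathcal E$,
\[
\sum_i\omega_i\int_{2^iu}^\infty R
=\frac{ur(u)}{\kappa_0-1}\left\{\zeta\Big(\frac{P(z_0)}{P(1/2)}\Big)^{6K}+o(1)\right\}
=o(ur(u)).
\]

(b) Put $H(x)=\log\U(x)-\alpha^{-1}\log(c_1x)-A_1(x)/(1-\beta/\alpha)$. By
\eqref{hall}, $H(x)\to0$. By \eqref{third}, $H(2x)-H(x)=O(|A_1A_2|(x))$. The
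function $|A_1A_2|$ is regularly varying with negative index, so summing along
$2^ix$ gives $H=O(|A_1A_2|)$. With $B=A_1^2+|A_1A_2|$, we obtain
\[
\U(x)=(c_1x)^{1/\alpha}\Big\{1+\frac{A_1(x)}{1-\beta/\alpha}+O(B(x))\Big\}.
\]
Inverting this monotone function gives
$\Fb(x)=c_1x^{-\alpha}+c_2x^{-\beta}+O(r(x))$ with
$r(x)=x^{-\alpha}B(x^\alpha)$. The index $-\kappa_0$ of $r$ satisfies
$\beta<\kappa_0\le2\beta-\alpha$, and $x_k^\alpha r(x_k)\asymp B(n/k)$.\qed

\subsection{Proof of Theorem \ref{th-2}}

Here constants may depend on all the fixed parameters. Let $\epsilon$ denote the
left side of \eqref{lower}.

\medskip\noindent\textbf{A testing inequality.}
Let $\PP_0$ and $\PP_1$ be mixtures of laws $F^{\otimes n}$ with
$F\in\mathcal F$. Suppose that the $CTE$ equals $\theta_0$ for all components of
$\PP_0$ and $\theta_1=\theta_0+d$ for all components of $\PP_1$, where
$0<d\le s$. We claim that
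\begin{equation}\label{test}
2\epsilon+\TV(\PP_0,\PP_1)\ge10^{-3}d/s .
\end{equation}
We may assume $\epsilon\le0.1$. Put $Z_i=(T-\theta_i)/S$. Under $\PP_i$, the
distribution function of $Z_i$ is within $\epsilon$ of $\Phi$, so
$|\E_i\Phi(Z_i)-1/2|\le\epsilon$. Hence
\[
\E_0[\Phi(Z_0)-\Phi(Z_1)]\le2\epsilon+\TV(\PP_0,\PP_1).
\]
The integrand is nonnegative, and it is at least $\phi(3)d/s$ on
$\{S\le s,\ |Z_0|\le2\}$. This event has $\PP_0$-probability at least
$1/2-0.05-2\epsilon\ge1/4$. Since $\phi(3)/4>10^{-3}$, the claim follows.

\medskip\noindent\textbf{A base distribution.}
Let $\tau=\min(t,1-t)/2$. Choose $x_0\ge6$ so large that, on $[x_0,\infty)$, the
function $\sum_jc_jx^{-\alpha_j}$ is less than $1-t-\tau$ and has derivative at
most $-cx^{-\alpha-1}$. Let $F_0$ have this tail beyond $x_0$. Let it put mass
$t-\tau$ uniformly on $[0,1]$, mass $2\tau$ uniformly on $[2,3]$, and the
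remaining mass uniformly on $[4,x_0]$. Then $F_0\in\mathcal F$ for large $L$.

\medskip\noindent\textbf{The first two terms.}
For a constant $A\ge1$ and $0<\eta\le1$, put
\[
x_*=A\min\{(ns^2)^{1/(2-\alpha)},ns\},\qquad
\Fb_1(x)=\Fb_0(x)+\eta x_*^{-\kappa}\Lambda(x/x_*),
\]
where $\Lambda(y)=\min(y-1,2-y)_+$. The density changes only on $[x_*,2x_*]$, and
there by $\pm\eta x_*^{-\kappa-1}$. Since $x_*\to\infty$ and $\kappa>\alpha$, we
have $F_1\in\mathcal F$ for large $n$. The $CTE$ increases by
$d=\eta x_*^{1-\kappa}/(4(1-t))$.

For one observation, $\TV(F_1,F_0)\le\eta x_*^{-\kappa}$ and
$\chi^2(F_1,F_0)\le C\eta^2x_*^{\alpha-2\kappa}$. Subadditivity of $\TV$ and
Pinsker's inequality give
\[
\TV(F_0^{\otimes n},F_1^{\otimes n})
\le Cd\min\{n/x_*,\ \sqrt n\,x_*^{\alpha/2-1}\}\le CA^{\alpha/2-1}d/s .
\]
Fix $A$ so large that the right side is at most $10^{-3}d/(2s)$. Take the largest
$\eta\le1$ for which $d\le s$. Then \eqref{test} gives
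$\epsilon\ge c\min(1,x_*^{1-\kappa}/s)$. This accounts for the first two terms in
\eqref{lower}.

\medskip\noindent\textbf{The third term.}
Put
\[
D=\lceil(2\nu+4)\ell\rceil,\qquad \rho=n^{-1/2},\qquad H=\frac\rho{2D},\qquad
\eta=\frac{H^\nu}{8(D+1)}.
\]
Let $\lambda(x)=\pi x-\sin\pi x$ for $|x|\le D+1$, and extend it continuously by
constants. This function is nondecreasing, and $|\eta\lambda|<1/2$. Obtain $F_*$
from $F_0$ by replacing the quantile function of the middle piece with
\[
\Q_*(t+w)=\frac52+\frac w{2\tau}+\eta\lambda(w/H),\qquad|w|<\tau .
\]
The new middle piece lies in $(3/2,7/2)$. The density $f_*$ of $F_*$ is thus
bounded below on $[0,1]\cup[4,6]$. For complex $z$, put
\[
g_z=z(\mathbf 1_{[0,1]}-\mathbf 1_{[4,5]})
+\Big\{2z+\Big(\frac1{4\tau}+\frac{\pi\eta}{2H}\Big)z^2\Big\}
(\mathbf 1_{[5,6]}-\mathbf 1_{[4,5]}).
\]
Then $\int g_z=0$. Since $\eta/H\le1/(4\rho)$, we have $|g_z|\le C\rho$ for
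$|z|\le\rho$. For $j=0,\dots,D$, let $F^{(j)}$ have density $f_*+g_{jH}$.

These distributions belong to $\mathcal F$ if $L$ is large. Condition (H1) holds
because they agree with $F_0$ beyond $x_0$. For (H2), the quantile function of
$F^{(j)}$ at $t+w$ is $\Q_*(t+w-jH)$ when $|w|\le\tau/2$. The function
$x\mapsto\lambda(x-j)$ differs from its Taylor polynomial of degree
$\lfloor\nu\rfloor$ at $0$ by at most $CD|x|^\nu$. For $|x|\le1$ this is Taylor's
theorem. For $|x|>1$ it follows from $|\lambda|\le\pi(D+1)$ and the boundedness of
the derivatives at $-j$. With $x=w/H$, multiplication by $\eta$ gives the
required bound $C|w|^\nu$.

With $z=jH$, the difference between the values of $(1-t)\CC(t)$ under $F^{(j)}$
and under $F_*$ is
\[
\int_{-z}^0\Q_*(t+w)\,dw+\int_4^6xg_z(x)\,dx=\frac{\eta H}\pi(1-\cos\pi j).
\]
So the $CTE$ takes one value for all even $j$ and another for all odd $j$. The
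gap between them is
\[
d=\frac{2\eta H}{\pi(1-t)}\asymp n^{-(\nu+1)/2}\ell^{-\nu-2},
\]
which is at most $s$. Let $\PP_0$ and $\PP_1$ mix the laws
$(F^{(j)})^{\otimes n}$ over even and odd $j$ respectively, with weights
$2^{1-D}\binom Dj$.

The product $W_z=\prod_{i=1}^n\{1+g_z(X_i)/f_*(X_i)\}$ is a polynomial in $z$.
For $|z|\le\rho$,
\[
\E_*|W_z|^2=\Big(1+\int|g_z|^2/f_*\Big)^n\le C .
\]
By the residue theorem,
\[
\sum_{j=0}^D(-1)^{D-j}\binom DjW_{jH}
=\frac{D!\,H^D}{2\pi\ii}\oint_{|z|=\rho}\frac{W_z\,dz}{\prod_{j=0}^D(z-jH)} .
\]
On the contour, $|z-jH|\ge\rho/2$. The expected modulus of the right side is
therefore at most $C(2DH/\rho)^D=C$. It follows that
\[
\TV(\PP_0,\PP_1)\le C2^{-D}\le Cn^{-\nu-2}=o(d/s).
\]
Now \eqref{test} gives $\epsilon\ge cd/s$. Together with the bound for the first
two terms, this proves \eqref{lower}.\qed

\end{document}
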